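# A Short Proof of Linear Convergence of the Wolfe-Atwood Algorithm for Minimum Volume Enclosing Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Ahipasaoglu, Sun, and Todd that the Frank-Wolfe algorithm with away steps and exact line search converges linearly for the minimum-volume enclosing ellipsoid problem, on any finite set of points spanning $\mathbf{R}^n$. The proof rests on weak duality and the fact that a polytope is the convex hull of its vertices.

**Keywords:** Linear convergence, away steps, minimum-volume ellipsoids, D-optimal design, weak duality.

## 1 Introduction

Let $x_1,\ldots,x_m$ be points that span $\mathbf{R}^n$. A positive definite matrix $H$ determines the ellipsoid $\{x: x^THx\le n\}$, whose volume is proportional to $(\det H)^{-1/2}$. The smallest such ellipsoid containing the points is therefore found from

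$$(P)\qquad \min_{H\succ0}\ f(H):=-\ln\det H\quad\text{subject to}\quad x_i^THx_i\le n,\ \ i=1,\ldots,m,$$

the minimum-volume enclosing ellipsoid (MVEE) problem. With $A(u):=\sum_i u_ix_ix_i^T$ and $e$ the vector of ones, its dual is the D-optimal design problem

$$(D)\qquad \max_u\ g(u):=\ln\det A(u)\quad\text{subject to}\quad e^Tu=1,\ \ u\ge0.$$

Atwood [2] proposed a method for (D), later analyzed by Todd and Yıldırım [13], which is the Frank-Wolfe algorithm [4] with the away steps of Wolfe [15]. Following Ahipasaoglu, Sun, and Todd [1], we call it the WA-TY method. The main result of [1], Theorem 2.2 there, is that it converges linearly. The difficult step is to show that a point violating the optimality conditions by $\delta$ is within $O(\delta^2)$ of the optimal value. In [1] this is done by perturbing (P) and applying Robinson's theorem [12] on the upper Lipschitz continuity of solutions and multipliers.

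Zhao [16] later proved global linear convergence, for a wider class of problems, using self-concordance and a facial distance. For smooth objectives there are analyses by Lacoste-Julien and Jaggi [10], Beck and Shtern [3], Peña and Rodríguez [11], and Wirth, Peña, and Pokutta [14], and Harman [7] has recently treated a related exchange method for optimal design. These arguments all compare the iterate with an optimal solution, which calls for an estimate of how fast the objective deteriorates away from the optimal set.

In Section 2 we avoid that comparison. The iterate $u$ gives a feasible $\bar H$ for (P) that satisfies complementary slackness up to $O(\delta)$. We write $\bar H$ as an average of vertices of a fixed polytope and discard the vertices that violate complementary slackness. This moves $\bar H$ by $O(\delta)$ and removes the first-order term of the duality gap, leaving $O(\delta^2)$. No optimal solution appears in the argument, and it needs no sensitivity theory, growth estimate, or preliminary sublinear rate. We obtain the whole theorem of [1], from any feasible starting point, with an explicit admissible constant and with its coefficient 56 reduced to 14.

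Bounding the weight of vertices by their smallest positive slack is a familiar way to obtain an error bound of Hoffman's type [8]. Such slacks are used by Garber and Hazan [5] and in [3], for the polytope in which the iterates lie. What appears to be new here is to apply the device to the certificate $\bar H$, so that weak duality finishes the proof. The line-search estimate is due to Khachiyan [9] and Todd and Yıldırım [13], and the count of drop steps is the one used in [1]. We prove both.

Section 3, which is not needed for the main result, recovers the companion theorem of [1] for twice continuously differentiable concave functions on the simplex under a second-order sufficient condition.

## 2 The algorithm and its analysis for the MVEE problem

Call $u$ *feasible* if it satisfies the constraints of (D) and $A(u)\succ0$. For such $u$, let $S(u):=\{i:u_i>0\}$ and $w_i(u):=x_i^TA(u)^{-1}x_i$, so that $u^Tw(u)=n$. With $g^*$ the optimal value of (D), define

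$$\gamma(u):=g^*-g(u),\qquad \delta(u):=\max\Big\{\max_i\Big(\frac{w_i(u)}{n}-1\Big),\ \max_{i\in S(u)}\Big(1-\frac{w_i(u)}{n}\Big)\Big\}\ge0 .$$

In the language of [1], $u$ is *$\eta$-optimal* if $\gamma(u)\le\eta$, and satisfies the *$\epsilon$-approximate optimality conditions* if $\delta(u)\le\epsilon$.

We first record weak duality. Let $u$ be feasible, let $H$ be feasible in (P), and let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A(u)^{1/2}HA(u)^{1/2}$. Then $\sum_l\lambda_l=\sum_iu_ix_i^THx_i\le n$, so

$$f(H)-g(u)=-\sum_l\ln\lambda_l\ge\sum_l(1-\lambda_l)\ge0 .$$

As $u$ is arbitrary, $f(H)\ge g^*$, and hence

$$\gamma(u)\le-\sum_l\ln\lambda_l. \tag{1}$$

In particular, $\bar H:=A(u)^{-1}/(1+\delta(u))$ is feasible in (P), and gives

$$\gamma(u)\le n\ln(1+\delta(u))\le n\delta(u). \tag{2}$$

The WA-TY method starts from a feasible $u^0$. If $\delta(u)=0$, then $u$ is optimal by (2) and the method stops. (A positive stopping tolerance merely truncates the sequence of iterates.) Otherwise it picks an index $k$ attaining the maximum in the definition of $\delta(u)$, breaking ties in any way, and moves to

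$$u_+:=(1-\tau)u+\tau e_k,$$

where $e_k$ is the $k$th unit vector. The stepsize $\tau$ maximizes $g(u_+)$ over $[0,1]$ if $w_k(u)>n$, and over $[-u_k/(1-u_k),0]$ if $w_k(u)<n$. The latter is an *away step*. It is a *drop-iteration* if $\tau$ is the left endpoint, so that $k$ leaves the support. We call all other iterations *regular*; they are the add-, increase-, and decrease-iterations of [1]. No iteration decreases $g$.

The formula for the determinant of a rank-one update gives, with $w:=w_k(u)$,

$$h(\tau):=g(u_+)-g(u)=(n-1)\ln(1-\tau)+\ln(1-\tau+\tau w). \tag{3}$$

If $n=1$, only the second term is present and $h$ is monotone. Every away step is then a drop, and any other step lands on an optimal vertex, so the method stops within $m$ iterations. We assume from now on that $n\ge2$.

**Lemma 2.1** *A regular iteration from $u$ increases $g$ by at least $\frac27\min\{\delta(u),\frac14\}^2$.*

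**Proof:** Put $\delta:=\delta(u)$ and $r:=w/n$, so that $|r-1|=\delta$. Since $h'(0)=w-n\neq0$, $h(1)=-\infty$, and the iteration is not a drop, $\tau$ is interior to its interval. Solving $h'(\tau)=0$ gives $\tau=(r-1)/(w-1)$, whence

$$1-\tau+\tau w=r,\qquad \frac{n-1}{1-\tau}=n-\frac1r .$$

Applying $\ln y\ge1-1/y$ to the first term of (3), we get

$$h(\tau)\ge\frac1r-1+\ln r=\int_1^r\frac{t-1}{t^2}\,dt\ge\frac12\Big(\frac{\delta}{1+\delta}\Big)^2 .$$

Finally, $\delta/(1+\delta)\ge\frac45\min\{\delta,\frac14\}$ and $\frac8{25}>\frac27$. □

We now improve (2) by making a better choice of $H$ in (1). Let

$$\Pi:=\{H=H^T:\ |x_i^THx_j|\le n\ \text{ for all } i,j\}.$$

This polyhedron is bounded, because the points span $\mathbf{R}^n$. By the Cauchy-Schwarz inequality it contains every feasible solution of (P). The *slacks* $s_i(H):=1-x_i^THx_i/n$ are affine functions of $H$, with values in $[0,2]$ on $\Pi$. Let $\sigma\in(0,2]$ be the smallest positive slack at any vertex of $\Pi$. There is such a slack, since $0\in\Pi$ and $s_i(0)=1$.

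**Proposition 2.1** *With $M_0:=(4mn/\sigma)^2$, every feasible $u$ satisfies $\gamma(u)\le M_0\,\delta(u)^2$.*

**Proof:** Write $A$, $S$, $\delta$ for $A(u)$, $S(u)$, $\delta(u)$, and put $\beta:=4mn\delta/\sigma$. We must show that $\gamma(u)\le\beta^2$. If $\beta\ge1/2$, then (2) gives $\gamma(u)\le n\delta\le\beta/2\le\beta^2$. So suppose $\beta<1/2$.

Express $\bar H=A^{-1}/(1+\delta)\in\Pi$ as a convex combination $\sum_V\alpha_VV$ of the vertices of $\Pi$. Call $V$ *tight* if $s_i(V)=0$ for all $i\in S$, and let $p$ be the total weight of the vertices that are not tight. For $i\in S$ we have $s_i(\bar H)\le1-\frac{1-\delta}{1+\delta}\le2\delta$, so

$$p\sigma\le\sum_V\alpha_V\sum_{i\in S}s_i(V)=\sum_{i\in S}s_i(\bar H)\le2m\delta .$$

Thus $2np\le\beta$, and in particular $p<1$. Keep only the tight vertices, setting

$$H:=\frac1{1-p}\sum_{V\text{ tight}}\alpha_VV\in\Pi,\qquad E:=H-\bar H=\sum_{V\text{ not tight}}\alpha_V(H-V).$$

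By the definition of $\Pi$, $|x_i^TEx_j|\le2np\le\beta$ for all $i,j$.

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A^{1/2}HA^{1/2}$. Since $x_i^THx_i=n$ for $i\in S$, their sum $\sum_iu_ix_i^THx_i$ is exactly $n$, so their mean is 1. The mean minimizes the sum of squared deviations, and $A^{1/2}EA^{1/2}$ has eigenvalues $\lambda_l-1/(1+\delta)$. Hence

$$\sum_l(\lambda_l-1)^2\le\sum_l\Big(\lambda_l-\frac1{1+\delta}\Big)^2=\mathrm{Tr}(EAEA)=\sum_{i,j}u_iu_j(x_i^TEx_j)^2\le\beta^2 .$$

Every $\lambda_l$ therefore exceeds $1/2$, so $H$ is positive definite and feasible in (P). Since $-\ln\lambda\le(1-\lambda)+(1-\lambda)^2$ for $\lambda\ge1/2$, (1) yields

$$\gamma(u)\le\sum_l(1-\lambda_l)+\sum_l(1-\lambda_l)^2\le0+\beta^2 .\qquad\square$$

The rates in [1] are expressed through a constant $M>0$ for which the quadratic bound holds when $\delta(u)$ is small. That is, for some $\bar\delta\in(0,1/4]$,

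$$\gamma(u)\le M\delta(u)^2\quad\text{for all feasible } u \text{ with } \delta(u)\le\bar\delta. \tag{4}$$

Proposition 2.1 shows that $M=M_0$ and $\bar\delta=1/4$ will do. So that nothing is lost if a smaller $M$ is available, we allow any such pair.

**Theorem 2.1** *Let $M$ and $\bar\delta$ satisfy (4), and start the WA-TY method at any feasible $u^0$. There are constants $\bar Q$ and $\hat Q$, depending only on $m$, $M$, $\bar\delta$, and $\gamma(u^0)$, such that for all $\epsilon,\eta\in(0,1)$:*

*(a) An iterate with $\delta(u)\le\epsilon$ is reached within $\bar Q+14M\ln(1/\epsilon)$ iterations.*

*(b) The gaps $\gamma(u)$ never increase, all but finitely many regular iterations satisfy*

$$\gamma(u_+)\le\big(1-(3.5M)^{-1}\big)\gamma(u),$$

*and an iterate with $\gamma(u)\le\eta$ is reached within $\hat Q+7M\ln(1/\eta)$ iterations.*

**Proof:** We begin with (b), writing $\gamma_0:=\gamma(u^0)$. Since $g$ never decreases, Lemma 2.1 allows at most $B:=3.5\gamma_0/\bar\delta^2$ regular iterations with $\delta(u)>\bar\delta$. At every other regular iteration, the lemma and (4) give

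$$\gamma(u)-\gamma(u_+)\ge\delta(u)^2/3.5\ge\gamma(u)/(3.5M),$$

which is the stated contraction.

A drop-iteration removes an index from the support, and a regular iteration adds at most one. So at least $(t-m)/2$ of the first $t$ iterations are regular, and unless the method has already stopped at an optimal solution,

$$\gamma(u^t)\le\gamma_0\exp\Big(-\frac{t-m-2B}{7M}\Big).$$

This proves (b) with $\hat Q:=1+m+2B+7M\ln\max\{1,\gamma_0\}$.

For (a), apply (b) with $\eta:=\frac27(\epsilon/4)^2=\epsilon^2/56$. Once $\gamma(u)\le\eta$, fewer than $m$ consecutive drop-iterations lead to an iterate at which the method either stops or performs a regular iteration. Such an iteration cannot gain more than $\eta$, so Lemma 2.1 forces $\delta(u)\le\epsilon/4$ at that iterate. Thus (a) holds with $\bar Q:=\hat Q+m+7M\ln56$. □

This contains Theorem 2.2 of [1], where (a) appears with $56M$ in place of $14M$.

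We close the section with two by-products. First, the convergence is linear from the start, as was first shown by Zhao [16]. Indeed, by Lemma 2.1 and Proposition 2.1, a regular iteration gains at least $\gamma(u)/(3.5M_0)$ if $\delta(u)\le1/4$, and at least $1/56$ otherwise. So *every* regular iteration multiplies the gap by at most $1-1/\max\{3.5M_0,56\gamma_0\}$. The constant $M_0$ is crude, and we do not claim that this rate improves on Zhao's.

Second, the quadratic bound can be certified without knowing $\sigma$. Minimize the Frobenius norm of $A(u)^{1/2}HA(u)^{1/2}-I$ over symmetric $H$ satisfying the linear constraints of (P), with equality for $i\in S(u)$. This is a convex quadratic program. The proof of Proposition 2.1 shows that, when $M_0\delta(u)^2<1/4$, its solution is feasible in (P) and has $f(H)-g(u)\le M_0\delta(u)^2$.

## 3 Away steps for concave functions on the simplex

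Theorem 3.1 of [1] can also be proved without Robinson's perturbation theorem. Here the reasoning is the usual one through quadratic growth, as in [3, 10, 11], and we claim no novelty for it.

Let $g$ now be any function that is concave on the unit simplex $\Delta\subset\mathbf{R}^m$ and twice continuously differentiable near it. Let $L>0$ bound the operator norm of $\nabla^2g$ on $\Delta$. Put $w(u):=\nabla g(u)$ and

$$\delta(u):=\max\Big\{\max_i\big(w_i(u)-u^Tw(u)\big),\ \max_{i\in S(u)}\big(u^Tw(u)-w_i(u)\big)\Big\}.$$

The gap $\gamma$ and the algorithm are defined as before, with $w_k(u)$ compared to $u^Tw(u)$ instead of $n$, and all points of $\Delta$ are feasible. We assume that some maximizer $u^*$ satisfies the second-order sufficient condition of [12], which here reads

$$d^T\nabla^2g(u^*)d<0\quad\text{for all nonzero } d\in\mathrm{cone}(\Delta-u^*)\text{ with } w(u^*)^Td=0. \tag{5}$$

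**Lemma 3.1** *A regular iteration from $u$ increases $g$ by at least $\min\{\delta(u),2L\}^2/(4L)$.*

**Proof:** The search direction $d=\pm(e_k-u)$ has $w(u)^Td=\delta(u)$ and $\|d\|_2^2\le2$. So the derivative of $g(u+td)$ is at least $\delta(u)-2Lt$ while $u+td\in\Delta$ and $t\ge0$. The step $t=\min\{\delta(u),2L\}/(2L)\le1$ thus achieves the stated gain if it is feasible. If it is not, the iteration is an away step along which $g$ increases strictly up to the boundary, and so is a drop. □

**Proposition 3.1** *Under (5), there is $M>0$ with $\gamma(u)\le M\delta(u)^2$ for all $u\in\Delta$.*

**Proof:** Consider the compact set of $d\in\mathrm{cone}(\Delta-u^*)$ with $\|d\|_1=1$. On it, $-w(u^*)^Td$ and $-\frac12d^T\nabla^2g(u^*)d$ are nonnegative, and by (5) they never vanish together. So their sum is at least some $2c_0>0$. By Taylor's theorem there is $t_0\in(0,1]$, independent of $d$, with $\gamma(u^*+td)\ge c_0t^2$ for feasible steps $0\le t\le t_0$. Since $\gamma$ is nondecreasing along rays from $u^*$ and $\|u-u^*\|_1\le2$, it follows that $\gamma(u)\ge c\|u-u^*\|_1^2$ on $\Delta$, with $c:=c_0t_0^2/4$.

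Concavity, together with $u_i^*-u_i\ge0$ for $i\notin S(u)$, now gives

$$\gamma(u)\le\sum_i\big(w_i(u)-u^Tw(u)\big)(u_i^*-u_i)\le\delta(u)\|u^*-u\|_1\le\delta(u)\sqrt{\gamma(u)/c},$$

so we can take $M=1/c$. □

Repeating the proof of Theorem 2.1, with $2/7$ and $1/4$ replaced by $1/(4L)$ and $\min\{1,2L\}$, gives the following.

**Theorem 3.1** *For $g$ as above satisfying (5), let $M>0$ be any constant with $\gamma(u)\le M\delta(u)^2$ whenever $\delta(u)$ is sufficiently small. For each starting point there are constants $\bar Q$ and $\hat Q$ such that for all $\epsilon,\eta\in(0,1)$:*

*(a) An iterate with $\delta(u)\le\epsilon$ is reached within $\bar Q+16LM\ln(1/\epsilon)$ iterations.*

*(b) The gaps never increase, all but finitely many regular iterations multiply the gap by at most $1-(4LM)^{-1}$, and an iterate with $\gamma(u)\le\eta$ is reached within $\hat Q+8LM\ln(1/\eta)$ iterations.*
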